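# On the Cost of Lexical Invariance between Multisets and Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lexical invariant function does not change when the feature strings of its input are injectively renamed. Zhang characterized the most expressive such functions. On multisets they only need to count: $\{a,b,c,b\}$ is described by $\{1,1,2\}$. On general graphs they must solve graph isomorphism. We ask how much graph structure can be added to a multiset before maximum expressivity becomes expensive, and answer the question for every hereditary graph class. There are four cases. The model DiffGIN can be most expressive if and only if the class consists of threshold graphs. A Weisfeiler–Leman test of fixed dimension is most expressive if and only if the class contains boundedly many independent copies of certain gadgets on six or eight nodes; otherwise linear dimension is needed. A most expressive function is computable in polynomial time if the class excludes a semi-induced matching and a semi-induced co-matching. On every other class, the problem is as hard as graph isomorphism.

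## 1 Introduction

When node features are anonymized by a different hashing function in every graph, a model can only use the equalities between them. Zhang [1] proved that a most expressive invariant function is then an encoding of $(A,D)$ that is injective up to permutation. Here $A$ is the adjacency matrix, and the *difference matrix* $D$ has $D_{uv}=1$ exactly when $u$ and $v$ carry the same string. That paper also proposed DiffGIN, which passes messages along $A$ and $D$, and noted that it need not be most expressive. We determine on which graph structures maximum expressivity is attainable for all features, and by what kind of model.

Our graphs are finite, simple and undirected. A class $\mathcal C$ is *hereditary* if it is closed under isomorphism and node deletion. An input $(G,X)$ is a graph with one string $X(v)$ at each node $v$. Two inputs are *equivalent* if they differ by a graph isomorphism and an injective renaming of strings, that is, if their pairs $(A,D)$ are isomorphic. A function is *most expressive on $\mathcal C$* if it gives two inputs with graphs in $\mathcal C$ the same value exactly when they are equivalent.

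The answer depends on two parameters, the index $\mu$ and the gadget number $\gamma$, defined in Section 3. Every hereditary class falls in exactly one row below.

| Hereditary class | Cost of maximum expressivity |
|---|---|
| Only threshold graphs | DiffGIN suffices |
| Some other graph, $\gamma$ bounded | DiffGIN fails, but Weisfeiler–Leman (WL) of fixed dimension suffices |
| $\gamma$ unbounded, $\mu$ bounded | WL needs dimension $\Omega(n)$, but polynomial time suffices |
| $\mu$ unbounded | Equivalence is graph isomorphism (GI) complete |

The closest earlier result is the GI-completeness of equivalence on trees, known as marked tree isomorphism [2, 3]. Our hardness reduction is a simple variant of it. For ordinary isomorphism, dichotomies have been studied for special families of hereditary classes [4, 5]. Classes of bounded index were described structurally by Atminas [6], and other algorithmic problems on them are classified in [7]. To our knowledge, none of the three boundaries in the table was known. We credit the tools where we use them.

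## 2 Lexical Invariance by DiffGIN

We begin with the test that describes the power of DiffGIN.

**Definition 2.1 (difference refinement).** Give all nodes the same color $c_0$. Let $c_{i+1}(v)$ consist of $c_i(v)$, the multiset of the $c_i(u)$ with $A_{uv}=1$, and the multiset of the $c_i(u)$ with $D_{uv}=1$. The output is the sequence of color histograms.

By the usual argument for GIN [8], DiffGIN cannot separate inputs that this test does not separate. With enough injective layers, it matches the test on graphs of bounded size. Recall that a *threshold graph* has no induced $2K_2$, $P_4$ or $C_4$.

**Theorem 2.2.** *Difference refinement is most expressive on a hereditary class $\mathcal C$ if and only if every graph in $\mathcal C$ is a threshold graph.*

Intuitively, a threshold graph is a list of multisets, one for each degree, so it is enough to count each string in each of them. We state this step in a form that we can reuse.

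Suppose that refinement, possibly started from given colors, does not separate two inputs. Its stable color classes, or *cells*, then correspond. Corresponding cells have equal sizes, and the numbers of $A$-neighbors and $D$-neighbors that a node has in each cell depend only on its own color. A node set is *homogeneous* if it is a clique or an independent set. Call a cell *free* if it is homogeneous and is complete or anticomplete to every other cell. Call it *linked* otherwise.

**Lemma 2.3.** *In this situation, suppose that some color-preserving bijection $\varphi$ between the nodes in linked cells preserves $A$ and $D$. Then the inputs are equivalent.*

*Proof.* The *count vector* of a string lists its number of occurrences in each cell. The color of $v$ determines the count vector of $X(v)$. Hence both inputs have the same multiset of count vectors.

Since $\varphi$ preserves $D$ and colors, it induces a partial injection on strings that preserves count vectors. Extend it to a bijection $\sigma$ between the strings of the two inputs that still preserves them. For each free cell and each string $s$, map the nodes of that cell carrying $s$ bijectively to the nodes of the corresponding cell carrying $\sigma(s)$. This extension of $\varphi$ preserves $A$, because the added cells are free. ∎

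*Proof of Theorem 2.2.* Four nodes induce $2K_2$, $P_4$ or $C_4$ exactly when they can be named so that $ab,a'b'$ are edges and $ab',a'b$ are not.

For the "if" direction, it follows that two nodes $a,a'$ of equal degree in a threshold graph have the same neighbors outside $\{a,a'\}$. So every cell is free, and Lemma 2.3 applies.

For the "only if" direction, $\mathcal C$ contains a graph on four such nodes. Give $(a,b,a',b')$ the features $(0,0,1,1)$ in one input and $(0,1,1,0)$ in the other. Only the first has an edge with equal strings at its ends, so they are not equivalent. In both inputs, every node has one $D$-neighbor in $\{a,a'\}$ and one in $\{b,b'\}$. By induction, in every round $a$ and $a'$ have one common color in both inputs, and so do $b$ and $b'$. ∎

## 3 Lexical Invariance by Higher-Order Models

We now allow $k$-WL on $(A,D)$, the standard measure for higher-order graph networks. We use its game characterization [9, 10]. There are $k+1$ pairs of pebbles. In each round Spoiler lifts a pair, Duplicator chooses a bijection between the node sets, and Spoiler places the pair on a node and its image. The test fails to separate two inputs exactly when Duplicator can keep the pebbled map a partial isomorphism forever.

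If Duplicator wins from a position with two unused pairs, then difference refinement does not separate the inputs, even when each pebbled pair starts with its own color.

**Definition 3.1 (index and gadget number).** Distinct nodes $a_1,\dots,a_t,b_1,\dots,b_t$ form a semi-induced *matching* of order $t$ if $a_ib_j$ is an edge exactly when $i=j$. They form a *co-matching* if it is an edge exactly when $i\ne j$. Edges among the $a_i$ and among the $b_i$ are unrestricted. The *index* $\mu(G)$ is the largest order of a matching or co-matching in $G$.

A *piece* consists of one or two disjoint node sets, its *sides*, with at least two nodes each and at most eight in total. A node *splits* a piece if it belongs to the piece, or has both a neighbor and a non-neighbor in one side. Pieces are *independent* if no node of one splits another.

A *gadget* is a piece with homogeneous sides $R,S$, where $|R|=4$ and one of the following holds:

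1. $|S|=2$, and the edges between $R$ and $S$ form two disjoint stars with two leaves each;
2. $|S|=4$, and the edges between $R$ and $S$ form a perfect matching;
3. $|S|=4$, and the non-edges between $R$ and $S$ form a perfect matching.

The *gadget number* $\gamma(G)$ is the largest number of independent gadgets in $G$.

**Theorem 3.2.** *Let $\mathcal C$ be hereditary. There is a $k$ such that $k$-WL is most expressive on $\mathcal C$ if and only if $\gamma$ is bounded on $\mathcal C$. If $\gamma$ is unbounded, then for every $k$ some graph in $\mathcal C$ with $O(k)$ nodes has two inequivalent feature assignments that $k$-WL does not separate.*

Intuitively, a gadget stores two bits in $R$ and exposes one of them in $S$. Shared strings can wire many gadgets into a system of parity equations. When there are few independent gadgets, a few pebbles destroy all gadgets at once.

**Lemma 3.3.** *Suppose $\mu$ is unbounded on a hereditary class $\mathcal C$. Then $\mathcal C$ contains, for every $m$, a graph $H_m$ on $2m$ nodes that is a matching or co-matching with homogeneous sides, all $H_m$ being of the same type. In particular, $\gamma$ is unbounded.*

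*Proof.* Ramsey's theorem, applied twice, makes both sides homogeneous. One of the finitely many types occurs for arbitrarily large $m$, and hence for all $m$. Grouping the pairs of $H_{4m}$ in fours gives $m$ independent gadgets. ∎

For a node set $U$, the *$U$-parts* are the singletons of $U$ and the classes of the remaining nodes according to their neighborhoods in $U$. The next proof combines fractional domination with $\varepsilon$-nets, as is done for tournaments in [11].

**Lemma 3.4.** *Let $\mu(G)\le t$.*

1. *If a family $\mathcal P$ of pieces has no $m$ independent members, then there is a set $U$, of size bounded in terms of $t$ and $m$, such that no member of $\mathcal P$ has each of its sides inside a $U$-part.*
2. *There is a set $U$, of size bounded in terms of $t$, whose parts are all homogeneous.*

*Proof.* (1) Suppose the neighborhoods shatter a set $Z$. For each $b\in Z$, choose $a_b$ with $N(a_b)\cap Z=\{b\}$. Each pair $\{a_b,b\}$ meets at most two others. So at least $|Z|/3$ of the pairs are disjoint, and these form a matching. Thus the neighborhoods have VC-dimension at most $3t$.

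Let $B_P$ be the set of nodes that split $P$. It is a Boolean combination of at most eight neighborhoods and eight singletons. By the Sauer–Shelah lemma, the sets $B_P$ have VC-dimension bounded in terms of $t$.

We may assume $\mathcal P\neq\emptyset$. Take any distribution on $\mathcal P$ and draw $m$ samples independently. Some sample contains a node that splits another sample. So the first sample contains a node splitting the second with probability at least $1/m^2$. Hence some fixed node splits a random sample with probability at least $1/(8m^2)$.

By the minimax theorem, some distribution on nodes gives every $B_P$ mass at least $1/(8m^2)$. The $\varepsilon$-net theorem [12] says that a family of sets of mass at least $\varepsilon$ has a hitting set of size bounded in terms of $\varepsilon$ and its VC-dimension. Take such a set as $U$.

(2) Apply (1) to the one-sided pieces formed by non-homogeneous triples. Two independent triples are complete or anticomplete to each other. If $t+1$ of them are pairwise anticomplete, one edge from each gives a matching of order $t+1$. If $t+1$ are pairwise complete, one non-edge from each gives a co-matching. So Ramsey's theorem bounds the number of independent triples. Finally, every non-homogeneous set contains a non-homogeneous triple. ∎

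*Proof of Theorem 3.2.* **The "if" direction.** By Lemma 3.3, $\mu$ is bounded. Taking the union of the two sets from Lemma 3.4, every $G\in\mathcal C$ has a set $U$ of at most $u$ nodes, with $u$ depending only on $\mathcal C$, such that all $U$-parts are homogeneous and no gadget has each side inside a $U$-part.

Suppose Duplicator wins on $(G,X)$ and $(G',X')$ with $u+4$ pairs. Let Spoiler pebble $U$, and run difference refinement from this position. The cells of $G$ refine the $U$-parts.

*Linked cells are small.* Let $R,S$ be distinct cells that are neither complete nor anticomplete to each other. The nodes of $S$ have neighborhoods in $R$ of a common size $q$. Any two of these share at least $q-1$ nodes, since otherwise we get a gadget of type 1. Such a family of $q$-sets either has $q-1$ common elements or lies inside a $(q+1)$-set. By regularity, no node of $R$ is in all or in none of the neighborhoods. So $q=1$ or $q=|R|-1$.

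If $q=1$, the nodes of $R$ have disjoint neighborhoods of equal size in $S$. This size is 1, again by type 1, so the edges form a perfect matching. If $q=|R|-1$, the same argument applies to the non-edges. Types 2 and 3 now give $|R|=|S|\in\{2,3\}$.

*Strings also give matchings.* The strings in a cell occur equally often in it. So in a linked cell they are all equal or all distinct. Suppose $D$ is not constant between two linked cells. By regularity they carry the same set of strings, and this set has more than one element. Hence $D$ is a perfect matching between them.

*Constructing the equivalence.* Join two linked cells when $A$ or $D$ is not constant between them. Consider one connected component. From the position above, let Spoiler pebble two nodes in one of its cells, and refine again. Every node of that cell gets a unique color, and uniqueness spreads along the matchings to the whole component. The inputs are still not separated. So the new colors define a bijection onto the corresponding component of $G'$ that preserves $A$, $D$ and the old colors.

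Do this for each component separately, always starting from the same position. Between cells of different components, $A$ and $D$ are constant, with the same constants in both inputs. So the union of the bijections satisfies Lemma 2.3. Thus $(u+3)$-WL is most expressive.

**The "only if" direction.** We realize the construction of Cai, Fürer and Immerman [9] in the features of a fixed graph.

*The graph.* In a gadget $(R,S)$, define the *partner* $p(x)$ of $x\in R$ to be its unique neighbor in $S$, or its unique non-neighbor for type 3. For each large $m$, we claim that some $G\in\mathcal C$ consists of $m$ independent gadgets $(R_i,S_i)$ of one type and satisfies:

$(*)$ Every automorphism that preserves $\bigcup R_i$ and $\bigcup S_i$ commutes with $p$.

If $\mu$ is unbounded, take $H_{4m}$. Otherwise, let $m$ exceed the bound on $\mu$. Sides of independent gadgets are complete or anticomplete to each other. By Ramsey's theorem and heredity, we may assume that for all $i<j$ the adjacency between $R_i$ and $S_j$ is a constant $\alpha$, and that between $R_j$ and $S_i$ is a constant $\beta$.

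If $\alpha=\beta$, choose in each gadget a pair in $R_i\times S_i$ with the opposite adjacency. These pairs form a matching or co-matching of order $m$, which is impossible. So $\alpha\ne\beta$. The number of neighbors that a node of $R_i$ has in $\bigcup S_j$ then determines $i$, and likewise with the sides exchanged. This proves $(*)$.

Identify each $R_i$ with $\mathbb F_2^2$. For type 1, do this so that nodes with the same partner have the same first coordinate. Give $p(z)$ the *value* $z_1$. For $w\in\mathbb F_2^2$, consider the map $z\mapsto z+w$, $p(z)\mapsto p(z+w)$ on one gadget, fixing all other nodes. It is an automorphism of $G$, since the sides are homogeneous and the gadgets are independent. It adds $w_1$ to the values in that gadget.

*The features.* Take a connected triangle-free cubic graph $F$ with $O(k)$ vertices and treewidth at least $k+1$, such as a sufficiently large bipartite cubic expander. Use one gadget for each incident vertex–edge pair $(v,e)$ of $F$. Then $G$ has at most $24|V(F)|$ nodes.

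Let $Z_v$ be the group of even-weight binary vectors indexed by the three edges at $v$. In gadget $(v,e)$, identify $\mathbb F_2^2$ linearly with $Z_v$ so that the first coordinate is $z_e$. Given bits $\tau(v,e)$, define $X_\tau$ on this gadget as follows:

- the node $z$ of the $R$-side gets the *vertex string* $(v,z)$;
- each node of value $i$ in the $S$-side gets the *edge string* $(e,i+\tau(v,e))$.

We compare $X_0$ with $X_\tau$, where $\tau$ has a single nonzero bit.

*The inputs are not equivalent.* Vertex strings occur three times, and edge strings two or four times. So an equivalence preserves $\bigcup R_i$ and $\bigcup S_i$. By $(*)$, it induces an isomorphism of the bipartite graphs that join the string of each $x\in\bigcup R_i$ to the string of $p(x)$.

In these graphs, three vertex strings lie on a 6-cycle exactly when they have the same $v$. Indeed, three vectors in $Z_v$ agree pairwise in three different coordinates, which gives such a cycle. Three different vertices would give a triangle in $F$. With vertices $v,v,w$, the string of $w$ would need two neighbors of the form $(vw,i)$, but it has at most one.

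Hence an equivalence preserves the following property: one can select one string $(v,z_v)$ for each $v$ so that every edge string has an even number of selected neighbors. The property says that
$$z_{v,e}+z_{w,e}=\tau(v,e)+\tau(w,e)\qquad\text{for every edge } e=vw. \tag{1}$$
For $X_0$, take $z=0$. For $X_\tau$, summing (1) over all edges gives $0=1$.

*The inputs are not separated.* For $z=(z_v)_v$, let $\pi_z$ be the automorphism that translates all three gadgets at each $v$ by $z_v$. Call an edge of $F$ *bad* if it violates (1). Then $\pi_z$ carries the difference matrix of $X_0$ to that of $X_\tau$, except on pairs with one node at each end of a bad edge.

By the treewidth bound, a robber can evade $k+1$ cops on $F$ [13]. Regard a pebble in a gadget at $v$ as a cop on $v$. Duplicator maintains a $z$ such that $\pi_z$ agrees with the pebbles and exactly one edge is bad, this edge being incident with the robber. Initially $z=0$, and we place the nonzero bit of $\tau$ at the robber's starting vertex.

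Suppose a pair is lifted. For each vertex $v$ where the cop may land, the robber has an escape path that avoids the other cops. Move the bad edge along this path: at each vertex that the robber leaves, flip the coordinates of the current bad edge and of the next edge. This gives a vector $z^{(v)}$ that agrees with $z$ at the other cops. Duplicator plays $\pi_{z^{(v)}}$ on the gadgets at $v$, for each $v$. This is a bijection, and it maintains the invariant. No cop stands on the robber, so the pebbled map is always a partial isomorphism. ∎

## 4 Lexical Invariance in Polynomial Time

Finally, we allow any efficient model.

**Theorem 4.1.** *Let $\mathcal C$ be hereditary. If $\mu$ is bounded on $\mathcal C$, then some most expressive function on $\mathcal C$ is computable in polynomial time. Otherwise, equivalence of inputs with graphs in $\mathcal C$ is GI-complete.*

Intuitively, we again group interchangeable nodes and count each string in each group. Now automorphisms may permute the groups in exponentially many ways. We show that these permutations form a group with small non-abelian composition factors, and that the group can be found recursively. Both arguments use the following measure.

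**Definition 4.2 (depth).** The *depth* $\rho(M)$ of a nonempty 0/1 matrix is the largest length of a sequence of row–column pairs $(a_i,b_i)$ such that
$$M[a_i,b_j]=M[a_j,b_i]\ne M[a_i,b_i]\qquad\text{for all } i<j.$$
The *distance* between two rows, or two columns, is the fraction of entries in which they differ. The matrix is *biregular* if its row sums are equal and its column sums are equal.

The pairs with $M[a_i,b_i]=1$ form a matching, and the others form a co-matching. So if $\mu(G)\le t$, the matrix between any two disjoint node sets has depth at most $2t$. Fix $t\geq1$, and put $r=2t$ and $\eta=1/(10r^3)$. All constants below may depend on $r$.

The first part of the next lemma lowers the depth by finding a pair that extends every sequence in a submatrix. Atminas [6] uses an induction of this kind. We need a version in terms of distances, because distances are preserved by automorphisms.

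**Lemma 4.3.** *Let $\rho(M)\le r$.*

1. *Suppose $M$ is biregular and not constant. If a row set $R$ and a column set $S$ have diameter at most $\eta$ in $M$, then $\rho(M[R,S])<\rho(M)$.*
2. *For each $\varepsilon>0$ there is a constant $L(\varepsilon)$ such that the rows are covered by $L(\varepsilon)$ balls of radius $\varepsilon$ centered at rows. The same holds for columns.*

*Proof.* (1) Let $p$ be the density of ones. Choose $r+1$ one-entries $(a_i,b_i)$ independently and uniformly. By biregularity, $M[a_i,b_j]=1$ with probability $p$ when $i\ne j$. Some such entry must be 1, since the depth is at most $r$. So $p\ge 1/(r(r+1))$. The same bound holds for $1-p$, and hence $p(1-p)\ge1/(4r^2)$.

Take a longest sequence $(a_j,b_j)$ in $M[R,S]$. Call a pair $(a,b)$ of $M$ *good* if
$$M[a,b_1]=M[a_1,b]\ne M[a,b].$$
Let $Y$ be the rows with a one in column $b_1$, and $Z$ the columns with a one in row $a_1$. Let $e$ be the fraction of all entries that are ones in $Y\times Z$. The good pairs are the zeros in $Y\times Z$ and the ones in $Y^c\times Z^c$. Their fraction is
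$$(p^2-e)+(p-2p^2+e)=p(1-p).$$

The fraction of pairs $(a,b)$ with $M[a_j,b]\ne M[a_1,b]$ or $M[a,b_j]\ne M[a,b_1]$ for some $j$ is at most $2r\eta<1/(4r^2)$. So some good pair has neither defect. Putting it first gives a longer sequence in $M$.

(2) A set of $z$ columns shattered by the rows gives a $z\times z$ identity submatrix, so $z\le r$. By Sauer–Shelah, the rows have at most $(m+1)^r$ restrictions to any $m$ columns. Suppose $L\ge2$ rows have pairwise distances above $\varepsilon$. By a union bound, some $\lceil 2\varepsilon^{-1}\ln L\rceil$ columns distinguish them all. So $L\le(2\varepsilon^{-1}\ln L+2)^r$, which bounds $L$. A maximal such set of rows gives the centers. ∎

Let $\mathcal B_d$ be the class of finite groups whose non-abelian composition factors have order at most $d$. It is closed under subgroups, quotients and extensions. An automorphism of a matrix is a row permutation and a column permutation that together preserve it.

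**Lemma 4.4.** *There is a constant $d$ with the following property. If $\rho(M)\le r$ and $\Gamma$ is a group of automorphisms of $M$, then the group induced by $\Gamma$ on the classes of equal rows and of equal columns lies in $\mathcal B_d$.*

*Proof.* Put $\varepsilon=\eta/8$ and $L=L(\varepsilon)$. By Jordan's theorem, there is a $d$ such that every finite group of real matrices of dimension at most $2L/\varepsilon$ has an abelian normal subgroup of index at most $d$. (Our use of this theorem is in the spirit of Turing [14].) We use induction on the depth.

It suffices to treat the submatrices between one row orbit and one column orbit. Indeed, an element that acts trivially on the classes of all these submatrices acts trivially on the classes of $M$. So the group induced for $M$ is a quotient of a subgroup of the product of their groups. We may therefore assume that $\Gamma$ is transitive on rows and on columns. Then $M$ is biregular, and we may assume it is not constant.

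View each row $x$ as a vector $m_x$, with the inner product normalized so that $\|m_x-m_y\|^2$ is the distance between $x$ and $y$. The operator
$$T=\mathbb E_x\,\langle\,\cdot\,,m_x\rangle m_x$$
is positive semidefinite, has trace at most 1, and commutes with $\Gamma$. Every row has squared distance at most $\varepsilon$ from the span of $L$ centers. So the eigenvalues of $T$ after the $L$ largest sum to at most $\varepsilon$.

Let $W$ be the sum of the eigenspaces with eigenvalue above $\varepsilon/L$, and let $P$ be the orthogonal projection onto $W$. Then $W$ is $\Gamma$-invariant, $\dim W\le L/\varepsilon$, and
$$\mathbb E_x\|m_x-Pm_x\|^2\le \varepsilon+L\cdot\varepsilon/L=2\varepsilon.$$
By transitivity, this bound holds for every single row. If $g$ acts trivially on $W$, then $Pm_{gx}=Pm_x$. So $x$ and $gx$ have distance at most $(2\sqrt{2\varepsilon})^2=\eta$.

Define $W'$ in the same way from the columns, and let $K$ be the kernel of the action on $W\oplus W'$. Then $\Gamma/K\in\mathcal B_d$, and all $K$-orbits have diameter at most $\eta$. By Lemma 4.3, the submatrices between $K$-orbits have smaller depth. By induction and the reduction above, the group induced by $K$ is in $\mathcal B_d$. The group induced by $\Gamma$ is an extension of it by a quotient of $\Gamma/K$. ∎

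We turn to the algorithm. A *labeling coset* on a set $\Omega$ is a set $\lambda\Delta$, where $\lambda:\Omega\to\{1,\dots,|\Omega|\}$ is a bijection and $\Delta$ is a permutation group given by generators. An assignment of labeling cosets to objects is *canonical* if it commutes with isomorphisms and all labelings in a coset give the same labeled object. The group is then the automorphism group of the object.

We use two standard operations [15]. First, a canonical coset induces a labeling coset on any invariant partition, by ordering the classes by their least labels. Second, suppose we have an isomorphism-invariant list of cosets, each giving a single labeled copy of an object. Then the union of those giving the lexicographically least copy is a canonical coset. We call this *keeping the least*.

The following is the hypergraph canonization of Miller [16]; see also [15]. We include the short derivation of the form we need.

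**Lemma 4.5.** *Fix $d$. Given a labeling coset $\Lambda=\lambda\Delta$ on $\Omega$ with $\Delta\in\mathcal B_d$, and a multiset $\mathcal H$ of integer vectors indexed by $\Omega$, one can compute in polynomial time a subcoset of $\Lambda$ that is canonical for the pair $(\mathcal H,\Lambda)$.*

*Proof.* The case of a single vector is the string canonization theorem of Babai and Luks [17]. In general, we canonize the restriction of $\mathcal H$ to a $\Delta$-invariant set $W$ recursively. If $|W|\le1$, return $\Lambda$.

If $\Delta$ is intransitive on $W$, let $W_1$ be the orbit with the least label and $W_2$ the rest. Canonize on $W_1$, and then on $W_2$ within the resulting coset. The remaining group acts on $Q_1\times Q_2$, where $Q_i$ is the set of restrictions to $W_i$. Each remaining labeling orders this product lexicographically. Apply string canonization to the vector of multiplicities on the product, and take the preimage of the result.

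If $\Delta$ is transitive on $W$, take a system of $m\ge2$ blocks on which it acts primitively. Choose it by a rule depending only on the labeled set $\lambda(W)$ and the labeled group $\lambda\Delta\lambda^{-1}$. The kernel of this action has index at most $m^c$, with $c$ depending only on $d$ [18]. Split $\Lambda$ into cosets of the kernel, recurse on each, and keep the least. The kernel has orbits of size at most $|W|/m$ in $W$, so the total number of calls is $|W|^{c+O(1)}$. ∎

A *partitioned graph* is a graph with an ordered partition into homogeneous cells, such that the matrix between any two cells has depth at most $r$. A *block* consists of two cells and only the edges between them; it is itself a partitioned graph. Two nodes are *clones* if they lie in the same cell and have the same neighbors outside it. Exchanging two clones is an automorphism.

**Lemma 4.6.** *The automorphisms of a partitioned graph $H$ induce a group in $\mathcal B_d$ on its clone classes. Given canonical cosets of all its blocks, a canonical coset of $H$ is computable in polynomial time.*

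*Proof.* Let $\Omega$ be the disjoint union of the sets of clone classes of all blocks, together with one marker for each cell. For a node $v$, let $e_v\subseteq\Omega$ contain the marker of its cell and all classes containing $v$. Then $e_u=e_v$ exactly when $u$ and $v$ are clones in $H$. So the first claim follows from Lemma 4.4.

The given cosets induce labeling cosets on the clone classes of the blocks. Concatenate these and the markers, following the order of the cells. This gives a labeling coset on $\Omega$ whose group is in $\mathcal B_d$. Apply Lemma 4.5 to the indicator vectors of the $e_v$, and call the result $\Lambda$. Return all labelings of $H$ that sort the nodes by $\lambda(e_v)$ for some $\lambda\in\Lambda$, with ties broken arbitrarily.

This construction commutes with isomorphisms. Neither the labeled blocks nor the multiset of the sets $\lambda(e_v)$ depends on $\lambda\in\Lambda$. Together with the types of the cells, they determine the labeled graph. So the returned set is a canonical coset. Its group is generated by the exchanges of clones and by lifts of the generators for $\Lambda$. ∎

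**Lemma 4.7.** *A canonical coset of a biregular block $B$ is computable in polynomial time.*

*Proof.* If the matrix is constant, return all labelings that list the first cell first.

Otherwise, enumerate all tuples $c$ of $L(\eta/2)$ rows and $L(\eta/2)$ columns, with repetitions allowed, whose balls of radius $\eta/2$ cover all rows and columns. Such a tuple exists by Lemma 4.3. Assign each row and column to the first center that covers it. Apply ordinary color refinement to this ordered partition, ordering the new colors lexicographically. Call the resulting partitioned graph $B_c$.

All blocks of $B_c$ are biregular. Those within one side of $B$ are edgeless, and the others have smaller depth by Lemma 4.3. Canonize them recursively, and apply Lemma 4.6 to $B_c$. Each resulting coset gives a single labeled copy of $B$. Keep the least over all $c$.

The recursion has at most $r$ levels, and each call makes at most $n^{2L(\eta/2)+2}$ further calls. ∎

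*Proof of Theorem 4.1.* Suppose first that $\mu\le t$ on $\mathcal C$. Enumerate all ordered node sets $U$, of size at most the bound in Lemma 3.4(2), whose parts are homogeneous. There is at least one. The order of $U$ orders the $U$-parts, and color refinement turns them into a partitioned graph $G_U$ with biregular blocks. Compute a canonical coset of $G_U$ by Lemmas 4.7 and 4.6.

For each string, form the vector of its counts in the clone classes of $G_U$. Apply Lemma 4.5 to the multiset of these vectors and the induced coset on clone classes. Record the labeled graph $G_U$ and the sorted list of labeled count vectors. Let $f(G,X)$ be the least record over all $U$.

This takes polynomial time. Every step commutes with isomorphisms and ignores the names of strings, so equivalent inputs get the same value. Conversely, a record gives the graph and, for each string, its number of occurrences in each clone class. Clones can be permuted freely, so the record determines the input up to equivalence. Thus $f$ is most expressive.

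Now suppose $\mu$ is unbounded, and take the graphs $H_m$ of Lemma 3.3. For $m\ge3$, their automorphisms preserve the set of pairs $\{a_i,b_i\}$. In the matching case these are exactly the edges in no triangle, and the co-matching case follows by complementation.

Let $F$ be any graph with at least two edges and no isolated vertex; isomorphism of such graphs is GI-complete. List its edges in both orientations as $(u_1,v_1),\dots,(u_m,v_m)$. In $H_m$, give $a_i$ the string $u_i$ and $b_i$ the string $v_i$. An isomorphism $F\to F'$ permutes the oriented edges, so it gives an equivalence. Conversely, an equivalence preserves the pairs $\{a_i,b_i\}$, so its renaming of strings is an isomorphism $F\to F'$. Hence equivalence is GI-hard. It also reduces to GI, being isomorphism of the structures $(A,D)$. ∎

## 5 Examples

We close by checking that all four cases occur.

**Multisets.** Edgeless graphs are threshold graphs. They have a single cell, and the count vectors of Lemma 2.3 are the counts in Zhang's multiset theorem.

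**Chain graphs.** These are the bipartite graphs in which the neighborhoods on each side are nested. They include $P_4$, so DiffGIN fails. The non-isolated nodes of a chain graph form one component, and nodes of equal degree on one side have equal neighborhoods. So automorphisms permute the classes of equal neighborhoods in at most two ways. The subgraph induced by $m$ independent gadgets has at least $2^m$ such permutations. Hence $\gamma\le1$, and a fixed WL dimension suffices.

**Stacked stars.** Take disjoint gadgets $(R_i,S_i)$ of type 1 with edgeless sides, and join $R_i$ completely to $S_j$ whenever $i<j$. Let $\mathcal C$ consist of all induced subgraphs of these graphs. Then $\gamma$ is unbounded. Divide $\bigcup S_i$ by value, and $\bigcup R_i$ by the value of the partner. Between any two of the four resulting independent sets, the neighborhoods are nested. So a matching or co-matching has at most one pair $(a_i,b_i)$ for each ordered pair of these sets, and $\mu\le16$. On this class a most expressive function is computable in polynomial time, although no WL test of sublinear dimension is one.

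**Disjoint edges.** Graphs of maximum degree one have unbounded index. So equivalence is GI-complete on every hereditary class containing them, including forests and planar graphs.

The exponent in Theorem 4.1 depends on the bound $t$ on the index. We do not know whether time $g(t)\,n^{O(1)}$ is possible for some function $g$.
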